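# Exact Follow-the-Leader Bidding in Repeated Multi-Commodity Auctions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder who divides a budget among $K$ goods and follows the leader must solve, after $t$ periods, a multiple-choice knapsack problem built from past prices. Because that problem is NP-hard, Baltaoglu, Tong and Zhao run their dynamic program on a grid. We ask how large its table becomes when the grid is removed. Suppose that price spreads are bounded and that each spot price has a bounded density given the other prices. We show that the exact table then has $O(K^2t)$ entries in expectation, whatever the clearing prices, and that this order is attained. We also compute the table in expected time $\tilde O(K^3t)$. General results of smoothed analysis give $O(K^2t^2)$ entries and $\tilde O(K^3t^3)$ time. A nearly linear bound on the table size also holds for arbitrary spot prices when the clearing prices are independent and noisy.

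## 1 Introduction

In the auction model of Baltaoglu, Tong and Zhao [1], a bidder submits in each period $s$ a vector $x_s\ge0$ of bids on $K$ goods, with $\|x_s\|_1\le B$. Good $k$ is won if its bid is at least the clearing price $\lambda_{s,k}$. Winning earns the spread $\pi_{s,k}-\lambda_{s,k}$, where $\pi_{s,k}$ is the spot price. All prices are then revealed. They are i.i.d. over periods and may be dependent within a period.

The natural policy is empirical risk minimization (ERM), or follow the leader: bid the vector that would have earned the most so far. Finding this vector is NP-hard [1]. The DPDS policy of [1] therefore restricts bids to a grid, and uses a Lipschitz assumption to control the error.

Hardness, however, concerns worst-case price histories, and the model produces random ones. Without a grid, the Bellman recursion of DPDS still makes sense, and its value functions are step functions of the budget. *How many steps do they have, and how quickly can the steps be found?*

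### 1.1 Motivating application

In virtual trading on electricity markets [1, 2], a good is a location and an hour. The clearing price is the day-ahead price, and the spot price is the real-time price. The exact value function gives a trader the best historical bid at every budget. A useful bound on its size should allow prices at different locations to be correlated. Our main condition allows this. It requires only that each real-time price keep some randomness once the other prices are known.

### 1.2 Main results and related work

Let $G$ be the expected total profit of the best fixed bid in hindsight, and let $\phi$ bound the conditional densities of the spot prices.

- The exact table has $O(K(1+\phi G))$ entries in expectation (Theorem 1). The number of observations enters only through the profit.
- If the noise is in the clearing prices instead, with density at most $\psi$, it has $O(K\psi Bt\log t)$ entries (Theorem 2).
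- Under spot price noise, the tables can be computed in expected time nearly linear in $t$ (Theorem 3).
- The order $K^2t$ that Theorem 1 gives for bounded spreads and densities is optimal (Theorem 4).

Dynamic programming over undominated solutions is due to Nemhauser and Ullmann [3]. Beier and Vöcking [4] proved that it takes expected polynomial time on random knapsack instances. Beier, Röglin and Vöcking [5] bounded the expected number of undominated solutions by $O(\phi n^2)$, for arbitrary feasible sets in $n$ binary variables with independent bounded profits. The order $n^2$ is tight [4].

These are the closest results that we know. When spot prices are independent given the clearing prices, they apply with $n=Kt$ and already imply polynomial expected time. The table compares the resulting bounds with ours, for bounded spreads and densities.

| Method | Exact | Table size | Time per period |
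|---|---|---|---|
| DPDS, coarsest grid in the regret bound of [1] | no | $O(\sqrt t)$ | $O(Kt)$ |
| DPDS, grid in the experiments of [1] | no | $O(t)$ | $O(Kt^2)$ |
| Method of [3] with the bound of [5] | yes | $O(K^2t^2)$ | $\tilde O(K^3t^3)$ |
| This paper | yes | $O(K^2t)$, tight | $\tilde O(K^3t)$ |

Two ingredients come from [4]. One is the idea of counting solutions through the profit gained between them, including the use of hazard rates. The other is the one-period construction in Theorem 4. The new step in Theorem 1 is to pay once per good, rather than once per observation, for every bounded density. Theorem 2 is outside the setting of [4, 5], since the same random variable affects both cost and profit.

One stage of the recursion is a $(\max,+)$-convolution. Subquadratic algorithms for bounded monotone integer sequences use coarse approximations to select candidate pairs [6, 7], and [7] takes time $\tilde O(t^{3/2})$. Near-linear expected time is known for randomly ordered inputs [8], which partial sums are not. We combine coarse-to-fine selection with successive enumeration of the output, as in [9], and prove that one random-walk input suffices for near-linear time. Recent exact algorithms for multiple-choice knapsack [10, 11] have running times that depend on the range of integer data. Our prices are real numbers.

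## 2 Problem formulation

Clearing prices are positive. After $t$ periods, a constant bid $y$ on good $k$ would have earned
$$P_k(y)=\sum_{s=1}^t(\pi_{s,k}-\lambda_{s,k})\mathbb 1\{y\ge\lambda_{s,k}\}.$$
Write $P(x)=\sum_kP_k(x_k)$. Put $V_0=0$ and, for $0\le b\le B$,
$$V_n(b)=\max_{0\le y\le b}\,[P_n(y)+V_{n-1}(b-y)].\tag{1}$$
Each $V_n$ is a nondecreasing, right-continuous step function with $V_n(0)=0$. Let $N_n$ be its number of jumps. Its *table* lists the $N_n+1\le(t+1)^n$ pairs $(b,V_n(b))$ in which $b$ is zero or a jump point. ERM asks for a bid attaining $V_K(B)$. We set $G=\mathbb E V_K(B)$.

For a given good, sort the clearing prices as $a_1\le\dots\le a_t$, breaking ties by period, and put $a_0=0$. Let $\xi_1,\dots,\xi_t$ be the spreads in the same order. We call them *steps*, and write $S_j=\xi_1+\dots+\xi_j$. An index $j$ is *admissible* if $j=t$ or $a_j<a_{j+1}$. Only bids $a_j$ with $j$ admissible need be considered, and such a bid earns $S_j$.

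We use three conditions. When one is assumed, it is assumed for every good $k$.

- **(S)** Given $\lambda_s$ and the other spot prices of period $s$, the price $\pi_{s,k}$ has a density bounded by $\phi$.
- **(C)** The price $\lambda_{s,k}$ is independent of the vector of all other prices of period $s$, and has a density bounded by $\psi$.
- **(M)** $\mathbb E[(\pi_{s,k}-\lambda_{s,k})^2\mid\lambda_{s,k}]\le\sigma^2$ whenever $\lambda_{s,k}\le B$.

The simulated market of [1] satisfies (S) and (M), and the market in its lower bound satisfies (C). Under (M), $G\le K\sigma t$. Running times count arithmetic operations and comparisons on real numbers.

### 2.1 Why a noise condition is needed

Independent goods, bounded marginal densities and a Lipschitz expected payoff do not keep the table small.

**Example.** Let $B=K$, and let the clearing prices be independent and uniform on $(0,t)$. Let $\pi=2\lambda$ if $\lambda\le1$, and $\pi=\lambda$ otherwise. With probability at least $1/3$, a given good has exactly one observed clearing price in $(0,1]$. In that case $P_k(y)-y$ has two maximizers, zero and that price.

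If every $x_k$ maximizes $P_k(y)-y$, then every cheaper bid vector earns strictly less than $x$. Hence $\|x\|_1$ is in the table. These totals are almost surely distinct, so $\mathbb E N_K+1\ge(4/3)^K$.

## 3 Exact empirical risk minimization

### 3.1 Size of the exact table

**Theorem 1.** *There is an absolute constant $C$ such that, under (S),*
$$\mathbb E N_n\le Cn(1+\phi G)\qquad\text{for all }n\le K.$$
*If the conditional densities $p$ also satisfy $p(z)\le\phi\int_z^\infty p$, then $\mathbb E N_n\le n\phi G$.*

The second condition is a bound on the hazard rate. It covers Laplace, logistic and Student noise, for example.

The proof, in Appendix A, follows the optimal index of one good as the budget grows. When the index moves up to $j$, a larger step $\xi_j$ would have turned the move into a substantial gain in profit. With a bounded hazard rate such a step is always likely enough, and the move can be charged to the gain.

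For a general density, the steps may already be near the top of their support. We then spread the charge over a randomly chosen window of steps. The moves that cannot be charged pass through unusually biased stretches of the walk, and a correlation inequality shows that they are few.

The next result allows the spot prices to be discrete, constant, or perfectly correlated.

**Theorem 2.** *Under (C), for all $n\le K$,*
$$\mathbb E N_n\le36\,n\psi Bt\,(1+\log t).$$

The proof is in Appendix B. Merging $t+1$ shifted copies of the previous table at each stage therefore solves ERM in expected time $\tilde O(Kt+K^2\psi Bt^2)$ under (C).

### 3.2 Dynamic programming on exact tables (DPET) policy

Direct merging loses a factor of $t$, because it pairs every table entry with every observed price. DPET discards most pairs in groups. We describe stage $n$.

A *record* of good $n$ is an admissible index $j$, with $a_j\le B$, such that $S_j>S_i$ for every admissible $i<j$. Index $0$ is a record. A record $j$ and an entry $(u,V_{n-1}(u))$ with $a_j+u\le B$ form a *candidate*. Its budget is $a_j+u$ and its payoff is $S_j+V_{n-1}(u)$. Order candidates by increasing budget, and those of equal budget by decreasing payoff. Denote this order by $\prec$.

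Let $q(j,p)$ be the first candidate that uses record $j$ and has payoff greater than $p$, or $\infty$ if there is none. One binary search finds it. Put $q(p)=\min_jq(j,p)$. In the table of $V_n$, the entry with payoff $p$ is followed by $q(p)$, so $N_n+1$ queries produce the table.

To answer the queries, put
$$R=V_{n-1}(B)+\max_{j\text{ a record}}S_j,\qquad\text{so that}\qquad V_n(B)\le R\le2V_n(B).$$
Use the widths $L=1/\phi,\,2/\phi,\,4/\phi,\dots$, up to the first that exceeds $R$. A *cell* of width $L$ is a nonempty set consisting of all records whose $S_j$ lies in one interval $[iL,(i+1)L)$. Its first record is its *head*.

Build a tree with nodes $(L,m)$, for integers $0\le m\le R/L$. The parent of $(L,m)$ is $(2L,\lfloor m/2\rfloor)$. The root keeps the single cell of all records. Every other node $(L,m)$ does the following.

1. Split the cells kept by its parent into cells of width $L$.
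2. Compute $\beta=\min_c q(c,(m+2)L)$ over their heads $c$.
3. Keep one cell attaining $\beta$, and every cell whose head satisfies $q(c,(m-1)L)\prec\beta$.

A query $q(p)$ is answered by scanning the records kept at the leaf $(1/\phi,\lfloor\phi p\rfloor)$. After stage $K$, back-pointers give an optimal bid, which DPET submits in period $t+1$. Its first bid is zero.

### 3.3 Running time and regret of DPET policy

**Theorem 3.** *For every input and every choice of the parameter $\phi>0$, DPET computes the tables of $V_1,\dots,V_K$ exactly. Suppose that (S) and (M) hold, and put $\kappa=1+\phi\sigma$ and $\Lambda=\log(3Kt\kappa)$. Then its expected running time is*
$$O\big(Kt\Lambda+K(K+\kappa)(1+\phi G)\Lambda^5\big).$$
*In particular, it is $\tilde O(K^3t)$ when $\phi\sigma$ is bounded.*

The proof is in Appendix C. It shows that a random walk plus an arbitrary function comes within $L$ of its maximum only on a few intervals of about $L^2$ indices. These intervals meet about $L$ cells of width $L$. There are about $R/L$ nodes of that width, so each level of the tree costs about $R$.

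The analysis of one stage treats the incoming table as arbitrary. Consider two sequences of length $t$ with bounded increments, one fixed and the other having independent increments of bounded density. Adding a common linear term makes both increasing, and one stage then computes their $(\max,+)$-convolution in expected time $\tilde O(t)$.

The regret bound follows by a standard argument. Let $r(x)=\mathbb E P(x)/t$, and let $r^*$ be its supremum over feasible bids. Under (M), symmetrization and Doob's inequality, applied to each good, give
$$\mathbb E\sup_x\,[P(x)/t-r(x)]\le4K\sigma/\sqrt t.\tag{2}$$
Since $G\ge tr^*$, the left side bounds the expected loss in period $t+1$. The first period loses at most $K\sigma$. The $T$-period regret is therefore at most $8K\sigma\sqrt T$, with no Lipschitz assumption.

Inequality (2) also gives $G\le tr^*+4K\sigma\sqrt t$. If no bid has positive expected profit, Theorem 1 thus bounds the expected table size by $O(K+\phi\sigma K^2\sqrt t)$, which is sublinear in the number of periods.

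### 3.4 Lower bound on the table size

**Theorem 4.** *For all $K$ and $t$, there is an i.i.d. market with $B=1$ and spreads in $[0,1]$ that satisfies (S) with $\phi=1$, and for which $G=Kt/2$ and*
$$\mathbb E N_K\ge K(K+3)\,t/8.$$

Theorem 1 is therefore tight up to a constant on these markets. The proof, in Appendix D, places the periods at different price scales, so that each contributes its own copy of the quadratic example of [4].

## 4 Conclusion

With idiosyncratic noise in the spot prices, exact ERM has the same running time in $t$ as the coarsest version of DPDS, up to logarithms. The guarantee is worse in $K$, and we have not tested DPET on market data. Two questions remain open: whether the final table can be computed in time $\tilde O(K^2t)$, and whether near-linear time is possible under (C) alone.

## Appendix A. Proof of Theorem 1

The conditions pass to subsets of the goods, and removing goods cannot increase $G$. We may therefore take $n=K$ and write $V=V_K$. We may also assume $G<\infty$.

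### A.1 Reduction to one good

Fix a good $k$. Let $U$ be the value function of the other goods, extended by $-\infty$ to negative budgets. Put $f_b(j)=U(b-a_j)$ for admissible $j$, and $f_b(j)=-\infty$ otherwise. Then
$$V(b)=\max_j\,[f_b(j)+S_j].\tag{3}$$
Under (S) or (C), the maximizer is almost surely unique for all $b$. Indeed, a tie requires a nonempty sum of spreads of good $k$ to equal one of the finitely many differences of values of $U$.

Call a change of the maximizer, as $b$ increases, a *move* of good $k$. At a jump point $b$ of $V$, the optimal bids total exactly $b$, and the preceding optimal bids total less. So **at every jump, some good makes an upward move.**

Now assume (S). Condition on the σ-field $\mathcal G_k$ generated by all prices except the spot prices of good $k$. The steps are independent, with densities at most $\phi$. The vectors $f_b$ are fixed, and run through a finite nondecreasing sequence.

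Let $f\le f'$ be consecutive members of this sequence. Let $J,J'$ be the corresponding maximizers in (3), and let $\Delta\ge0$ be the difference of the two maxima. Over the whole sequence, the values of $\Delta$ sum to $V(B)$.

**Lemma 1.** *Let $X\le X'$ be vectors with entries in $[-\infty,\infty)$ and finite maxima. Let $Q$ be a set of indices, and let $j\in Q$. Add $z$ to the coordinates in $Q$ of both vectors. Denote the least maximizers by $J(z),J'(z)$, and the difference of the maxima by $\Delta(z)$. Put $I=\{z:J(z)\notin Q,\ J'(z)=j\}$. Then, for every $z$,*
$$\operatorname{Leb}\big(I\cap(-\infty,z)\big)\le\Delta(z)\,\mathbb 1\{J'(z)=j\}.$$

*Proof.* We may assume that $I$ has a point below $z$, which implies $J'(z)=j$. Before the addition, let $A\le A'$ be the maxima outside $Q$, and $D\le D'$ the maxima inside $Q$. Every $z_0\in I$ satisfies $D+z_0\le A\le A'\le D'+z_0$, with $A$ finite. Thus $I\subseteq[A-D',A-D]$. The measure in question is at most
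$$\min(z,A-D)-(A-D')=D'+z-\max(A,D+z)=\Delta(z).\qquad\blacksquare$$

For a step $e\le j$, fix the other steps and take $Q=\{i:i\ge e\}$ and $z=\xi_e$. Then $I$ describes the event $\{J<e,\ J'=j\}$. Write $\Delta_j=\Delta\,\mathbb 1\{J'=j\}$.

### A.2 Bounded hazard rate

Take $e=j$. Given the other steps, Lemma 1 yields
$$\Pr(\xi_j\in I)\le\phi\int_I\Pr(\xi_j>z)\,dz=\phi\,\mathbb E\operatorname{Leb}\big(I\cap(-\infty,\xi_j)\big)\le\phi\,\mathbb E\Delta_j.$$
Summing over $j$ gives $\Pr(J'>J)\le\phi\,\mathbb E\Delta$. Summing over budgets and goods proves the second claim of the theorem.

### A.3 Bounded density

Call a step *high* if it exceeds its conditional median, and *low* otherwise. These labels are independent fair coins. Apply Lemma 1 at values of $z$ above the median. For $e\le j$, conditionally on the other steps, we get
$$\Pr(J<e,\ J'=j,\ e\text{ low})\le2\phi\,\mathbb E[\Delta_j\mathbb 1\{e\text{ high}\}].\tag{4}$$

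**Charged and free moves.** Let $\mathcal L=\{1,2,3,4,6,8,12,\dots\}$ consist of the numbers $2^a$ and $3\cdot2^a$. Their reciprocals sum to $8/3$. For each integer $d\ge1$, the set $\mathcal L$ meets $[2d/3,d]$. Draw $\theta$ uniformly from $[1/16,1/8]$, independently of all prices.

Fix a destination $j$. For $\ell\in\mathcal L$ with $\ell\le j$, let $\nu_\ell$ count the low steps among $j-\ell+1,\dots,j$. Call $\ell$ *rich* if $\nu_\ell\ge\theta\ell$. An upward move from $i$ to $j$ is *charged* if some $\ell\le j-i$ is rich, and *free* otherwise. Classify downward moves to $j$ in the same way, counting high steps among $j+1,\dots,j+\ell$.

**Counting free moves.** Let $\Pi(i)$ be the number of high steps minus the number of low steps among the first $i$. A free upward move of length $d$ crosses more than $\frac78\cdot\frac23d=\frac7{12}d$ high steps, so it increases $\Pi$ by more than $d/6$. A free downward move crosses equally many low steps, and also increases $\Pi$ by more than $d/6$.

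Suppose that $m$ consecutive free moves lead from $j$ to $i$. Since $\Pi$ is integer-valued, $\Pi(i)-\Pi(j)\ge\max(m,|i-j|/6)$. Consequently
$$m\le h_j:=\max_i\big[\,2(\Pi(i)-\Pi(j))-|i-j|/6\,\big].$$
The maximizer starts at index $0$. The total number $M_k$ of moves therefore satisfies
$$M_k\le h_0+\sum_{\text{charged moves}}(1+h_{\text{destination}}).\tag{5}$$

For a simple random walk $Z_m$, the process $\exp((Z_m-m/12)/6)$ is a supermartingale. Hence $\mathbb E\max_m(Z_m-m/12)\le6$, and $\mathbb Eh_j\le24$. Changing one label changes $h_j$ by at most $4$.

**Counting charged moves.** Fix $j$. If a rich length exists, let $\ell$ be the least one, and put $v_e=1/\nu_\ell$ for each low step $e$ among $j-\ell+1,\dots,j$. Put $v_e=0$ in all other cases. Then
$$\mathbb 1\{\text{charged upward move to }j\}\le\sum_{e\le j}v_e\,\mathbb 1\{J<e,\ J'=j\}.$$
Let $v_e^-$ be the value of $v_e$ when the label of $e$ is set to low. It does not depend on $\xi_e$. Applying (4) conditionally on $\theta$ and the other steps gives
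$$\mathbb E\big[(1+h_j)\mathbb 1\{\text{charged upward move to }j\}\big]\le2\phi\,\mathbb E[(5+h_j)\Delta_j\,w],\tag{6}$$
where $w=\sum_{e\le j,\ e\text{ high}}v_e^-$.

Fix the steps and average $w$ over $\theta$. Suppose that $e$ is high and $v_e^->0$. Let $\ell$ be the least rich length after $e$ is made low. Then $e$ is one of the last $\ell$ steps up to $j$, and $v_e^-=1/(\nu_\ell+1)\le16/\ell$. So each $\ell$ contributes at most $16$ to $w$.

No shorter length was rich before the change. Therefore either $\ell$ was already the least rich length, or $\nu_\ell<\theta\ell\le\nu_\ell+1$. The first case holds for at most one $\ell$. The second has probability at most $16/\ell$. Thus, for every value of the steps,
$$\mathbb E_\theta w\le16\,(1+16\cdot8/3)<700.$$

Finally,
$$\Delta_j=\mathbb 1\{J'=j\}\,\min_i\,[f'(j)-f(i)+S_j-S_i]$$
is nondecreasing in the steps $e\le j$ and nonincreasing in the steps $e>j$. The function $h_j$ is monotone in the opposite direction in every step. Harris's inequality [12] states that oppositely monotone functions of independent variables have nonpositive covariance. Hence $\mathbb E[(5+h_j)\Delta_j]\le29\,\mathbb E\Delta_j$, and (6) is $O(\phi\,\mathbb E\Delta_j)$.

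For downward moves, use Lemma 1 with $e>j$, $Q=\{i:i<e\}$ and $z=-\xi_e$. This is valid because subtracting $\xi_e$ from all coordinates changes neither the maximizers nor $\Delta$. The argument is then identical, with high and low exchanged.

Summing over $j$ and over budgets in (5) gives
$$\mathbb E[M_k\mid\mathcal G_k]\le C\big(1+\phi\,\mathbb E[V(B)\mid\mathcal G_k]\big).\tag{7}$$
Since $N_K\le\sum_kM_k$, the theorem follows. $\blacksquare$

## Appendix B. Proof of Theorem 2

By Section A.1, it suffices to count the upward moves of one good at jumps of $V$. Condition on all prices except this good's clearing prices $\lambda_1,\dots,\lambda_t$. These are i.i.d., with distribution function $F$. Write $\pi_1,\dots,\pi_t$ for its spot prices.

Fix a period $i$ and the clearing prices of the other periods. Sort the latter as $y_1<\dots<y_{t-1}$, and put $y_0=0$ and $y_t=\infty$. Call $(y_g,y_{g+1})$ *gap* $g$. Let $P^-$ be the payoff of the good without period $i$, and put
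$$A_g(b)=\max_{m\le g}\,[P^-(y_m)+U(b-y_m)].$$
Let $T_i(b)$ be the set of gaps containing a point $y$ with the following property: when $\lambda_i=y$, the bid $y$ is uniquely optimal at budget $b$, among zero and the observed prices.

**At most one crossing per gap.** Suppose that an upward move to $\lambda_i$, in gap $g$, occurs at a jump point $b$. Then $g\in T_i(b)$, and $u=b-\lambda_i$ is zero or a jump point of $U$. The bid $\lambda_i$ beats all lower bids at $b$ and fails to do so just before $b$. Since $A_g$ is nondecreasing,
$$u+U(u-)\le A_g(b)-P^-(y_g)-\pi_i+b<u+U(u).$$
The intervals $[u+U(u-),\,u+U(u))$ are disjoint. Hence at most one $u$ is possible for each pair $(b,g)$. Integrate over $\lambda_i$ for each $u$, and substitute $b=\lambda_i+u$. The conditional expected number of these moves is at most
$$\psi\int_0^B|T_i(b)|\,db.\tag{8}$$

**Few gaps qualify.** Let $g\in T_i(b)$ with witness $y$. Move $\lambda_i$ from $y$ to a point $y'$ in gap $g-d$, where $1\le d\le g$. The bid $y_g$ now earns at least the old optimum plus $y-y'$. Bids above $y_g$ gain exactly $y-y'$, and bids below $y'$ gain nothing. So the new optimal bid lies in $[y',y_g]$. Its rank exceeds the rank of $\lambda_i$ by a number between $0$ and $d$.

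In any realization, at most $d+1$ periods $i$ have this rank property. Therefore
$$\sum_i\mathbb E\sum_{g\in T_i(b),\ g\ge d}\big[F(y_{g-d+1})-F(y_{g-d})\big]\le d+1.$$
Put $\rho=\lceil2\log t\rceil+1$ and sum over $d\le\rho$:
$$\sum_i\mathbb E\sum_{g\in T_i(b),\ g\ge\rho}\big[F(y_g)-F(y_{g-\rho})\big]\le2\rho^2.$$

Each difference $F(y_g)-F(y_{g-\rho})$ has the law of the $\rho$-th smallest of $t-1$ uniform variables. It is less than $\rho/(8t)$ with probability at most $\binom t\rho(\rho/8t)^\rho\le\exp(-\rho)$. For each $i$, all these differences are thus at least $\rho/(8t)$, except with probability $1/t$.

At most $\rho$ gaps have $g<\rho$, and always $|T_i(b)|\le t$. Hence
$$\sum_i\mathbb E|T_i(b)|\le t\rho+t+16t\rho\le36\,t\,(1+\log t).$$
Insert this in (8) and sum over the goods. $\blacksquare$

## Appendix C. Proof of Theorem 3

### C.1 Correctness

The candidate $q(j,p)$ is nondecreasing in $p$. If $j$ belongs to a cell of width $L$ with head $c$, then
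$$q(c,p-L)\preceq q(j,p).\tag{9}$$
For $j\ne c$, this holds because replacing $j$ by $c$ strictly lowers the budget and loses less than $L$ in payoff.

We claim that, for every $p\in[mL,(m+2)L]$, some record kept at node $(L,m)$ attains $q(p)$. This is clear at the root. At any other node, the parent's range of queries contains $[mL,(m+3)L]$. Let $c^*$ be the kept head attaining $\beta$. A record $j$ discarded at this node, with head $c$, satisfies
$$q(j,p)\succeq q(c,(m-1)L)\succeq\beta\succeq q(c^*,p)$$
for all $p\in[mL,(m+2)L]$. This proves the claim, and hence correctness.

We also need a property of the heads satisfying $q(c,(m-1)L)\prec\beta$. If there are any, then there is a single budget $b\le B$ such that
$$V_n(b)\le(m+3)L\quad\text{and}\quad S_c+V_{n-1}(b-a_c)>(m-1)L\ \text{ for all of them.}\tag{10}$$
By the minimality of $\beta$, each candidate $q(c,(m-1)L)\prec\beta$ has payoff at most $(m+2)L$. Its budget is therefore strictly below that of $\beta$, which may be infinite. Let $b$ be the largest of these budgets. This gives the second part of (10). The claim for the parent and (9) give $q((m+3)L)\succeq\beta$, which is the first part.

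### C.2 Near-maximizers of a random walk

**Lemma 2.** *Let $S$ have $t$ independent steps with densities at most $1$. Fix $f\in[-\infty,\infty)^{t+1}$, a real $y$, and integers $H,m\ge1$. Put $d=2H+1$ and $W=\lceil32d^2\log(3t)\rceil$. Divide $\{0,\dots,t\}$ into consecutive blocks of length $W$, the last possibly shorter. The probability that*

- *$\max(f+S)\le y+H$, and*
- *more than $2m$ blocks contain an index at which $f+S\ge y$*

*is at most $6(2/3)^m$.*

*Proof.* We first show that a sum $Y$ of $W$ steps satisfies, for all $z$,
$$\Pr(z\le Y\le z+H)\le2\Pr(Y>z+H)+1/t.\tag{11}$$

We use a Bernoulli decomposition, as in [13]. Write the $i$-th step as $F_i^{-1}(u_i+\epsilon_i/2)$. Here $F_i$ is its distribution function, $u_i$ is uniform on $(0,1/2)$, and $\epsilon_i$ is an independent fair bit. Changing a bit from $0$ to $1$ raises the sum by at least $1/2$.

Let $Z$ be the number of ones. Given $Z=w$, changing $d$ uniformly chosen zeros produces the law of the bits given $Z=w+d$. Hence
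$$\Pr(Y\ge z\mid Z=w)\le\Pr(Y>z+H\mid Z=w+d).$$
If $w+d\le W/2+W/(4d)$, then
$$\frac{\Pr(Z=w)}{\Pr(Z=w+d)}\le\Big(\frac{2d+1}{2d-1}\Big)^d\le3.$$
All other values of $w$ exceed $W/2+W/(8d)$. By Hoeffding's inequality, their total probability is at most $\exp(-W/(32d^2))\le1/t$. This proves (11).

Number the blocks from zero. Call a block a *hit* if the maximum of $f+S$ on it lies in $[y,y+H]$, and a *crossing* if the maximum is larger. For $u\ge1$, the maximum on block $u$ is $S_{uW}-S_{(u-1)W}$ plus a function of the other steps. Condition on the first $(u-1)W$ steps, which determine all blocks up to $u-2$. By (11), the conditional probabilities of a hit and a crossing satisfy $p_{\rm hit}\le2p_{\rm cross}+1/t$.

Go through the blocks $u\ge1$ of one parity, and track
$$(3/2)^{\text{hits so far}}\ \mathbb 1\{\text{no crossing so far}\}.$$
At each block its conditional mean is multiplied by $1+p_{\rm hit}/2-p_{\rm cross}\le1+1/t$. Its final mean is therefore less than $3$. On the event in the lemma, one parity has at least $m$ hits and no crossing. Markov's inequality completes the proof. $\blacksquare$

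### C.3 Running time

Rescale the currency so that $\phi=1$. Put
$$\Sigma=\sum_{s,k}|\pi_{s,k}-\lambda_{s,k}|\,\mathbb 1\{\lambda_{s,k}\le B\}.$$
Then $V_n(B)\le\Sigma$ and $\|\Sigma\|_2\le Kt\kappa$.

**A moment bound.** Among the first $n$ goods, let $N^{(k)}$ be the number of jumps when good $k$ is omitted. It is $\mathcal G_k$-measurable, and $N_n\le(t+1)(N^{(k)}+1)$. By (7), Cauchy–Schwarz and Theorem 1,
$$\mathbb E N_n^{3/2}\le\sum_{k\le n}\mathbb E\Big[M_k\sqrt{(t+1)(N^{(k)}+1)}\Big]\le\exp(O(\Lambda)).\tag{12}$$

**A good event.** Fix a large constant $\gamma$ and put $\Gamma=\exp(\gamma\Lambda)$. For each width $L\le4\Gamma$, use the blocks of Lemma 2 with $H=4L$. Their length is $W_L=O(L^2\Lambda)$.

At stage $n$, consider two families of vectors $f$. The first consists of the vectors $f_b$ in (3), with $U=V_{n-1}$. The second consists of the vectors that are zero at the admissible indices up to some $j$, and $-\infty$ elsewhere. Together they form a $\mathcal G_n$-measurable list of at most $(t+1)(N_{n-1}+2)$ vectors.

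Let $\mathcal E$ be the event that the following hold for all stages and all these widths. The implied constants may depend on $\gamma$.

1. $\Sigma\le\Gamma$ and $N_n\le\Gamma$.
2. For every $f$ in the list and every integer $|y|\le4\Gamma$ with $\max(f+S)\le y+4L$, the set $\{f+S\ge y\}$ meets $O(\Lambda)$ blocks.
3. The records in any one block meet $O(\kappa L\Lambda)$ cells of width $L$.

By Markov's inequality and Theorem 1, item 1 fails with probability at most $\exp(O(\Lambda))/\Gamma$.

For item 2, condition on $\mathcal G_n$, on the event $N_{n-1}\le\Gamma$. Apply Lemma 2 with $m$ a large multiple of $\Lambda$, and take a union bound.

For item 3, consider the indices of a block with $a_i\le B$, and cut the walk at steps larger than $L$ in absolute value. A piece of total variation $v$ meets at most $2+v/L$ cells. The block therefore meets at most $2+2X$ cells, where $X=\sum_i\min(1,|\xi_i|/L)$. Given this good's clearing prices, the summands are independent, lie in $[0,1]$, and have mean at most $\kappa/L$. Thus $\mathbb E\exp(X)\le\exp(2W_L\kappa/L)$, so
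$$\Pr(X>2W_L\kappa/L+z)\le\exp(-z).$$
Take $z$ to be a large multiple of $\Lambda$, and apply a union bound.

Altogether $\Pr(\mathcal E^c)\le\exp((C_0-\gamma)\Lambda)$, where $C_0$ is an absolute constant.

**Cost on $\mathcal E$.** Every binary search costs $O(\Lambda)$. Apply (10) and item 2 with $y=(m-1)L$. All but at most one of the heads kept at node $(L,m)$ lie in $O(\Lambda)$ blocks. By item 3, the node keeps $O(\kappa L\Lambda^2)$ cells.

A node examines at most twice as many cells as its parent keeps. There are at most $R/L+1$ nodes of width $L$, there are $O(\Lambda)$ widths, and $L\le\max(1,2R)$. Building the tree therefore costs $O(\kappa(1+R)\Lambda^4)$.

At a leaf, blocks have length $O(\Lambda)$, so $O(\Lambda^2)$ cells are kept. Each has $O(\Lambda^2)$ records: apply item 2 to the vector of the second family that ends at the cell's last record. A query therefore costs $O(\Lambda^5)$.

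Including sorting, stage $n$ costs
$$O\big(t\Lambda+\kappa(1+V_n(B))\Lambda^4+(N_n+1)\Lambda^5\big).$$
Take expectations, use Theorem 1, and sum over $n$. This gives the stated bound for the cost on $\mathcal E$.

**Cost off $\mathcal E$.** On every input, the tree has $O(1+R)$ nodes. Each node and each query uses $O(t)$ binary searches, of cost $O(K\log(t+1))$ each. The total cost is at most $\exp(O(\Lambda))(1+\Sigma+\sum_nN_n)$.

By (12), its $L^{3/2}$ norm is $\exp(O(\Lambda))$, with a constant independent of $\gamma$. By Hölder's inequality, its expectation over $\mathcal E^c$ is at most $\exp(O(\Lambda))\Pr(\mathcal E^c)^{1/3}$. This is $O(1)$ once $\gamma$ is large enough. $\blacksquare$

## Appendix D. Proof of Theorem 4

Let $Z_1,\dots,Z_t$ be independent and uniform on $\{1,\dots,t^2\}$. Put $\tau_s=2^{-(K+1)Z_s}$ and $\lambda_{s,k}=2^{k-1}\tau_s$. Let the spreads be independent and uniform on $[0,1]$, independently of the $Z_s$. Condition (S) holds with $\phi=1$. A budget of $1$ suffices to win every auction, so $G=Kt/2$. With probability at least $1/2$ the $Z_s$ are distinct, and we condition on such values.

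Fix a period, with scale $\tau$ and spreads $\zeta_1,\dots,\zeta_K$. Consider the budget $(m+\frac12)\tau$, for an integer $0\le m<2^K$. No price at a larger scale is affordable. Winning all auctions at smaller scales costs less than $\tau/2$. Hence $V_K((m+\frac12)\tau)$ is a constant plus
$$v(m)=\max\Big\{\sum_{k\in Q}\zeta_k:\ \sum_{k\in Q}2^{k-1}\le m\Big\}.$$
The budget ranges of different periods are disjoint. It thus suffices to show that $v$ has $K(K+3)/4$ strict increases in expectation.

Let $D_k$ be the set of numbers $\zeta_1+\dots+\zeta_k-v(m)$ with $m<2^k$. Then $D_0=\{0\}$, and $D_k$ is the disjoint union
$$D_k=\{d\in D_{k-1}:d<\zeta_k\}\ \cup\ (\zeta_k+D_{k-1}).$$
Let $g_k$ be the density of the expected counting measure of $D_k$ on $(0,1)$. Then $g_0=0$ and
$$g_k(d)=(1-d)\,g_{k-1}(d)+1+\int_0^dg_{k-1}(z)\,dz.$$
By induction, $g_k\equiv k$. Therefore
$$\mathbb E|D_k|-\mathbb E|D_{k-1}|=1+(k-1)\int_0^1(1-z)\,dz=\frac{k+1}2.$$
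The number of strict increases of $v$ is $|D_K|-1$, and its mean is $\sum_{k=1}^K(k+1)/2=K(K+3)/4$. Summing over the $t$ periods, and allowing for the factor $1/2$ from the conditioning, proves the theorem. $\blacksquare$
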